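\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\maxn}{\mathrm{Max}^{n}}
\newcommand{\Sp}{\mathcal{S}_{\mathrm{p}}}
\newcommand{\test}{\mathrm{test}}

\begin{document}
\title{Worst-Case Cost of\\ Complete Multiplayer Game Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study how many terminal states a complete search algorithm must read to find the $\maxn$ value of a perfect information game. The game trees are uniform with branching factor $b$, the $n$ players move in turn, and ties between outcomes are broken by a fixed rule. For a finite set of outcomes, we show that a randomized algorithm can bring the worst-case branching factor below $b$ if and only if no outcome is preferred to another by all the players. With a perfect move ordering, the optimal worst-case branching factor lies between $(b-1)^{\mu}$ and $2(b-1)^{\mu}$, where $\mu$ is the maximum mean weight of a cycle in a graph built from the preferences. For games that end with one winner or a draw, one tie-breaking rule gives $\mu=1-1/n$, whereas the opposite rule gives $\mu=1$ when $n\geq3$. For $n\geq3$ and non-negative integer scores with a fixed sum of at least $2n$, the same branching factor is $b-\Theta(b^{3-n})$. With real scores, some constant-sum trees allow no pruning at all.
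\end{abstract}

\section{Introduction}

The $\maxn$ value~\cite{luckhardt} is the counterpart of the minimax value for games with several players. Cohen-Solal~\cite{cs2021} generalized Unbounded Best-First Minimax and Descent to these games and proved them complete: given a tie-breaking terminal evaluation and enough time, they find the $\maxn$ value. That proof allows the whole game to be explored, and this does happen. A state is resolved only when all its children are resolved or when its player obtains the best possible result. Thus, a tree in which every play is a draw is read entirely, even with an exact evaluation function. The loss of alpha-beta pruning is still regarded as a main obstacle in multiplayer search~\cite{cs2026}.

With two players and opposite interests, completeness costs much less, on every tree. If a best move is always tried first, alpha-beta has branching factor $\sqrt{b}$~\cite{knuth}. Without any knowledge, a random order solves win/loss trees with branching factor about $b/2$ for large $b$, and this is optimal~\cite{snir,saks}.

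We establish in this article the multiplayer counterparts of these two results, for uniform trees in which the players move in turn and have strict preferences. First, we determine the worst-case branching factor under a perfect move ordering, within a factor of $2$, for all preferences (Section~\ref{sec:perfect}). The upper bound is obtained by a variant of Descent. Second, for finitely many outcomes, we show that pruning on every tree is possible exactly when no outcome is unanimously preferred to another, and that no knowledge is needed for it (Section~\ref{sec:random}). Finally, we apply these results to two usual classes of games (Section~\ref{sec:classes}). In games with one winner or a draw, the tie-breaking rule, introduced in~\cite{cs2021} to make the value unique, also decides the cost: for $n\geq3$, the branching factor under perfect ordering is $\Theta(b^{1-1/n})$ with one rule and at least $b-1$ with another. In constant-sum score games with $n\geq3$, the gain is positive for a fixed integer total, but it is at most $b^{3-n}$ as soon as this total reaches $2n$.

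Note that the classical analyses of multiplayer pruning concern particular algorithms, in the best case or on average. Korf~\cite{korf} showed that bounds on the scores allow shallow cutoffs but not deep ones, and that shallow cutoffs do not reduce the asymptotic branching factor in his average-case model. Sturtevant and Korf~\cite{sk} studied cutoffs based on monotone heuristics, as well as the paranoid reduction, which solves a different game. The closest work to ours is Sturtevant's speculative pruning~\cite{sturtevant} for constant-sum games, whose best-case branching factor is about $b^{1-1/n}$ for large $b$. Our results imply that, for $n\geq3$, no algorithm and no move ordering can reach this best case on all constant-sum trees, but that it can be reached on all trees of a one-winner game with a suitable tie-breaking rule. We are not aware of an earlier worst-case classification.

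\section{Multiplayer Games and Search Cost}

We first define the games and the two costs that we study. Then, we introduce the graph which governs these costs.

\subsection{Definition}

Players are numbered $1,\ldots,n$, with $n\geq2$, and their numbers are taken modulo $n$.

\begin{defn}
A \emph{profile} is a tuple $(O,\succ_{1},\ldots,\succ_{n})$, where $O$ is a set of at least two \emph{outcomes} and $\succ_{i}$ is a strict total order on $O$, the preference of player $i$. The profile is \emph{finite} if $O$ is finite, and we then write $k=|O|$. An outcome $z$ \emph{dominates} an outcome $y$ if $z\succ_{i}y$ for all $i$.
\end{defn}

\begin{defn}
A \emph{game} of branching factor $b\geq2$ and depth $d$ is a complete $b$-ary tree of depth $d$ in which each terminal state $s$ has an outcome $f(s)\in O$. At a state $s$ of depth $t<d$, the player to move is $\mathrm{j}(s)=t+1$.

The \emph{value} $M(s)$ is $f(s)$ if $s$ is terminal. Otherwise, it is the maximum, for $\succ_{\mathrm{j}(s)}$, of the values of the children of $s$. A child with value $M(s)$ is a \emph{best child} of $s$.
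\end{defn}

Strict preferences correspond to the tie-breaking hypothesis of~\cite{cs2021}. There, an outcome consists of a vector of gains and a vector of terminal evaluations, and each player compares its own two components lexicographically.

An algorithm knows the profile and the shape of the tree. Its cost is the number of distinct terminal states whose outcome it reads. It may be guided by an evaluation function or a move ordering. It is \emph{complete} if it always stops and returns the value of the root, however bad this guidance is.

\begin{defn}
A \emph{certificate} of a game is a set of terminal states such that all games with the same outcomes on this set have the same root value. For a given profile:
\begin{itemize}
\item $K(b,d)$ is the maximum, over games, of the size of a smallest certificate;
\item $R(b,d)$ is the least worst-case expected cost of a complete randomized algorithm without guidance;
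\item $\kappa(b)=\limsup_{d}K(b,d)^{1/d}$ and $\rho(b)=\limsup_{d}R(b,d)^{1/d}$.
\end{itemize}
\end{defn}

The states read by a complete algorithm form a certificate: otherwise the same execution would be wrong on another game. Thus, $\kappa(b)$ bounds from below the worst-case branching factor of every complete algorithm, whatever its guidance, and $\kappa(b)\leq\rho(b)\leq b$.

A terminal state is \emph{pivotal} if its outcome can be replaced by another outcome so that the value of the root changes. Our lower bounds use the standard sensitivity argument (see for example~\cite{nisan}).

\begin{lem}
\label{lem:pivotal}Every certificate contains every pivotal state.
\end{lem}

\begin{proof}
If a pivotal state is omitted, changing it gives a game which agrees with the set and has another root value.
\end{proof}

\subsection{The Comparison Graph}

Suppose that a state of player $i$ has value $y$, and that we must prove that its value is not $z$. If $z\succ_{i}y$, we must prove that no child has value $z$. If $z\prec_{i}y$, one child is enough, but for this child we must exclude $z$ and everything below it. The following graph records these two situations.

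\begin{defn}
The vertices of the \emph{comparison graph} of a profile are the triples $(i,z,y)$, where $i$ is a player and $z\neq y$ are outcomes.
\begin{itemize}
\item If $z\succ_{i}y$, the vertex is \emph{open}. It has an arc to $(i+1,z,y')$ for each $y'\preceq_{i}y$.
\item If $z\prec_{i}y$, the vertex is \emph{closed}. It has an arc to $(i+1,z',y)$ for each $z'\preceq_{i}z$.
\end{itemize}
Let $w_{d}$ be the largest number of open vertices, counted with repetition, in a walk of $d$ vertices starting at a vertex of player $1$. The \emph{exponent} of the profile is $\mu=\limsup_{d}w_{d}/d$.

A \emph{run} of length $L$ is a walk of $L$ open vertices. It is thus given by a player $i$ and outcomes $z,y_{0},\ldots,y_{L-1}$ such that $z\succ_{i+t}y_{t}$ for $t<L$ and $y_{t+1}\preceq_{i+t}y_{t}$ for $t<L-1$.
\end{defn}

\begin{lem}
\label{lem:mu}We have the following properties:
\begin{itemize}
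\item $1/2\leq\mu\leq1$;
\item if there is no run of length $L$, then $\mu\leq1-1/L$;
\item if the profile is finite, then $\mu$ is the largest proportion of open vertices in a cycle, and $\mu<1$ if and only if the runs have bounded length.
\end{itemize}
\end{lem}

\begin{proof}
A walk may keep the same pair of outcomes forever. Of the two walks which keep $(z,y)$ and $(y,z)$, one is open at least half of the time. If there is no run of length $L$, any $L$ consecutive vertices of a walk include a closed one.

Suppose that the profile is finite. A walk decomposes into cycles and at most $nk^{2}$ remaining vertices. Conversely, every cycle contains a vertex of player $1$ and can be repeated. This gives the formula for $\mu$. Finally, the runs are unbounded exactly when some cycle has only open vertices.
\end{proof}

In particular, the exponent of a finite profile is rational. It can be computed in time polynomial in $n$ and $k$ by Karp's mean cycle algorithm~\cite{karp}.

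\section{Search with a Perfect Move Ordering\label{sec:perfect}}

A \emph{move ordering} ranks the children of each state. It is \emph{perfect} if the first child is always a best child. We now give an algorithm which is complete for every ordering and whose worst-case branching factor is nearly optimal for a perfect one.

\subsection{Algorithm}

Like Descent~\cite{cs2021}, the algorithm builds a partial tree $\Sp$ by playing sequences of moves up to a terminal state. Hence, each non-terminal state of $\Sp$ has a child in $\Sp$. For $s\in\Sp$, let $v(s)$ be the value of $s$ computed in $\Sp$ alone. The \emph{principal child} of a non-terminal $s\in\Sp$ is its first child $s'\in\Sp$ with $v(s')=v(s)$.

In place of a resolution value, each state has a \emph{refutation set} $X(s)$, made of the outcomes that must be excluded there. At the root, $X(s)=O\setminus\{v(s)\}$. If $s\in\Sp$ and $i=\mathrm{j}(s)$, the principal child of $s$ receives the set
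\begin{equation}
X(s)\cup\{z'\mid z'\preceq_{i}z\prec_{i}v(s)\text{ for some }z\in X(s)\},\label{eq:principal}
\end{equation}
and every other child, whether or not it is in $\Sp$, receives the set
\begin{equation}
\{z\in X(s)\mid z\succ_{i}v(s)\}.\label{eq:other}
\end{equation}
The search continues as long as an unexplored child has something to exclude (Algorithm~\ref{alg:descent}). The choice among these children is free, so it can be made best-first.

\begin{algorithm}[!ht]
\DontPrintSemicolon\SetAlgoNoEnd
\SetKwProg{myproc}{Function}{}{}
\myproc{$\mathrm{descent}(s)$}{
$\Sp\leftarrow\Sp\cup\{s\}$\;
\eIf{$s$ is terminal}{read $f(s)$\;}{$\mathrm{descent}(\text{first child of }s)$\;}
}
\BlankLine
\myproc{$\mathrm{solve}(s_{0})$}{
$\Sp\leftarrow\emptyset$\;
$\mathrm{descent}(s_{0})$ and compute $v$ and $X$\;
\While{some $s\notin\Sp$ with parent in $\Sp$ has $X(s)\neq\emptyset$}{
$\mathrm{descent}(s)$ and recompute $v$ and $X$\;}
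return $v(s_{0})$\;
}
\caption{Descent with refutation sets, applied to the root $s_{0}$ (see (\ref{eq:principal}) and (\ref{eq:other}) for the definition of $X$).\label{alg:descent}}
\end{algorithm}

\begin{example}
Take two players with opposite preferences. There is no run of length $2$, so $\mu=1/2$. If the ordering is perfect and the root value is not extreme, the states with a non-empty refutation set form the critical tree of Knuth and Moore~\cite{knuth}.
\end{example}

\subsection{Proof of Completeness}

\begin{lem}
\label{lem:notin}For all $s\in\Sp$, we have $v(s)\notin X(s)$.
\end{lem}

\begin{proof}
This holds at the root. Suppose that it holds at $s$, and let $i=\mathrm{j}(s)$. The principal child $s'$ has $v(s')=v(s)$, and (\ref{eq:principal}) adds only outcomes strictly below $v(s)$ for $i$. Any other child $s'\in\Sp$ has $v(s')\preceq_{i}v(s)$, and (\ref{eq:other}) contains only outcomes strictly above $v(s)$.
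\end{proof}

\begin{prop}
\label{prop:complete1}Algorithm~\ref{alg:descent} is complete.
\end{prop}

\begin{proof}
Each descent reads a new terminal state, so the algorithm stops. We show by induction from the terminal states that, at this moment, $M(s)\notin X(s)$ wherever $X(s)$ is defined. If $s\notin\Sp$, then $X(s)$ is empty. If $s\in\Sp$ is terminal, we apply Lemma~\ref{lem:notin}.

Let $s\in\Sp$ be non-terminal, let $i=\mathrm{j}(s)$, and suppose that $z=M(s)$ belongs to $X(s)$. By Lemma~\ref{lem:notin}, $z\neq v(s)$. If $z\succ_{i}v(s)$, then $z$ belongs to the set of every child, and in particular to that of a best child. If $z\prec_{i}v(s)$, the principal child $s'$ satisfies $M(s')\preceq_{i}z$, so $M(s')\in X(s')$ by (\ref{eq:principal}). Both cases contradict the induction hypothesis.

At the root, we obtain $M(s_{0})=v(s_{0})$.
\end{proof}

\subsection{Proof of the Bounds}

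Suppose that the ordering is perfect. Every non-terminal state of $\Sp$ has its first child in $\Sp$. By induction, $v=M$ on $\Sp$ and the principal child is the first child. The refutation sets therefore never change, and we may regard them as defined on the whole tree. A principal child inherits at least the set of its parent. Hence, \emph{every terminal state read by the algorithm has a non-empty refutation set}.

\begin{prop}
\label{prop:upper}With a perfect ordering, Algorithm~\ref{alg:descent} reads at most
\[
\sum_{q=0}^{w_{d}}\binom{d}{q}(b-1)^{q}\leq2^{d}(b-1)^{w_{d}}
\]
terminal states.
\end{prop}

\begin{proof}
Let $s_{0},\ldots,s_{d}$ be the path to a state which is read, and let $y_{t}=M(s_{t})$. Choose $z_{d}\in X(s_{d})$. We define $z_{t}\in X(s_{t})$ backwards, writing $i=t+1$.

If $s_{t+1}$ is not principal, take $z_{t}=z_{t+1}$. Then $z_{t}\succ_{i}y_{t}\succeq_{i}y_{t+1}$, by (\ref{eq:other}).

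If $s_{t+1}$ is principal, then $y_{t+1}=y_{t}$. If $z_{t+1}\in X(s_{t})$, take $z_{t}=z_{t+1}$. Otherwise, (\ref{eq:principal}) provides $z_{t}\in X(s_{t})$ with $z_{t+1}\preceq_{i}z_{t}\prec_{i}y_{t}$.

We have $z_{t}\neq y_{t}$ by Lemma~\ref{lem:notin}. Thus, the triples $(t+1,z_{t},y_{t})$ form a walk in the comparison graph, and this walk is open at each non-principal move. The path therefore has at most $w_{d}$ non-principal moves. There are $\binom{d}{q}(b-1)^{q}$ paths with exactly $q$ such moves.
\end{proof}

\begin{prop}
\label{prop:lower}We have $K(b,d)\geq(b-1)^{w_{d}}$.
\end{prop}

\begin{proof}
Take a walk $(t+1,z_{t},y_{t})$, $0\leq t\leq d$, whose first $d$ vertices include $w_{d}$ open ones. We build backwards a tree $T_{t}$, rooted at depth $t$ and of value $y_{t}$. Some of its terminal states are marked, and giving the outcome $z_{d}$ to any one of them changes the value of $T_{t}$ to $z_{t}$. The tree $T_{d}$ is a marked state with outcome $y_{d}$.

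If the vertex of index $t$ is open, the root of $T_{t}$ has $b-1$ copies of $T_{t+1}$ and one subtree whose outcomes are all $y_{t}$. Its value is $y_{t}$, since $y_{t+1}\preceq_{t+1}y_{t}$. Changing a marked state gives one copy the value $z_{t+1}=z_{t}$, which the player prefers.

If the vertex is closed, the root has one copy of $T_{t+1}$ and $b-1$ subtrees whose outcomes are all $z_{t}$. Its value is $y_{t+1}=y_{t}$. Changing a marked state gives the copy the value $z_{t+1}\preceq_{t+1}z_{t}$, so the root takes the value $z_{t}$.

The tree $T_{0}$ has $(b-1)^{w_{d}}$ marked states, all pivotal. We conclude by Lemma~\ref{lem:pivotal}.
\end{proof}

When $\mu=1$, Proposition~\ref{prop:upper} gives no gain. The next bound also covers this case.

\begin{prop}
\label{prop:small}Consider a finite profile in which no outcome dominates another, and let $T=nk2^{k}b^{n-2}$. With a perfect ordering, Algorithm~\ref{alg:descent} reads at most $b^{d}\,2^{-\lfloor d/(2T)\rfloor}$ terminal states.
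\end{prop}

\begin{proof}
Follow a uniformly random path, and stop it when its refutation set is empty or when it reaches a terminal state. All descendants of a state with an empty set have an empty set.

Say that a non-terminal state $s$ \emph{splits} if $X(s)$ contains an outcome below $M(s)$ for $\mathrm{j}(s)$. If $s$ does not split, all its children receive $X(s)$. If it splits, its non-principal children receive a proper subset, and the path enters one of them with probability at least $1/2$.

Consider consecutive non-terminal states $s_{0},\ldots,s_{n-1}$ with $X(s_{0})\neq\emptyset$, where $s_{2},\ldots,s_{n-1}$ are principal children. One of these $n$ states splits. Otherwise, take $z\in X(s_{0})$. The players of $s_{1},\ldots,s_{n-1}$ prefer $z$ to $M(s_{1})$, which is the value of all these states. So does the player of $s_{0}$, for whom $M(s_{1})$ is at most $M(s_{0})$. Then $z$ dominates $M(s_{1})$, which is excluded.

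Cut the path into phases, a phase ending when the path stops or leaves a splitting state. From any state, the current phase ends within $n$ moves with probability at least $b^{2-n}$. Its conditional expected length is thus at most $nb^{n-2}$. Any $k$ consecutive phases stop the path with conditional probability at least $2^{-k}$, so the expected number of phases is at most $k2^{k}$. Hence, from any state, the path stops after at most $T$ moves on average.

By Markov's inequality, its set is still non-empty after $2T$ further moves with probability at most $1/2$. Applying this to successive groups of $2T$ levels gives the result.
\end{proof}

\begin{thm}
\label{thm:perfect}For every profile and every $b\geq2$,
\[
(b-1)^{\mu}\leq\kappa(b)\leq2(b-1)^{\mu}.
\]
If the profile is finite and no outcome dominates another, we also have
\[
\kappa(b)\leq b-\frac{b^{3-n}}{nk2^{k+2}}.
\]
Both upper bounds hold for the worst-case branching factor of Algorithm~\ref{alg:descent} with a perfect ordering.
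\end{thm}

\begin{proof}
By Proposition~\ref{prop:complete1}, the states read form a certificate. We then apply Propositions~\ref{prop:upper}, \ref{prop:lower} and~\ref{prop:small}, and the inequality $2^{-x}\leq1-x/2$ for $0\leq x\leq1$.
\end{proof}

\section{Search without Knowledge\label{sec:random}}

Small certificates do not by themselves give an algorithm, since it must find them. We now introduce a second algorithm, which needs only an approximate ordering, or none at all.

\subsection{Algorithm}

The children of each state are divided, once and for all, into $r$ \emph{early} children and $b-r$ \emph{late} children, with $1\leq r<b$. The early children may be the first $r$ of a move ordering. In the \emph{randomized version}, $r=\lfloor b/2\rfloor$ and the early children are chosen uniformly, independently at each state.

The call $\test(s,X)$ must return $M(s)$ if $M(s)\in X$, and the symbol $\bot$ otherwise. It solves the early children exactly, and asks the late children only whether they could change the answer. If one of them could, it solves them all (Algorithm~\ref{alg:test}). The search consists of the call $\test(s_{0},O)$ at the root. Testing first and searching again on failure comes from Scout~\cite{pearl} and speculative pruning~\cite{sturtevant}, and the use of a random order comes from~\cite{snir,saks}.

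\begin{algorithm}[!ht]
\DontPrintSemicolon\SetAlgoNoEnd
\SetKwProg{myproc}{Function}{}{}
\myproc{$\test(s,X)$}{
\lIf{$X=\emptyset$}{return $\bot$}
\eIf{$s$ is terminal}{$m\leftarrow f(s)$\;}{
$m\leftarrow\max\{\test(s',O)\mid s'\text{ early child of }s\}$\;
$Y\leftarrow\{z\in O\mid z\succ_{\mathrm{j}(s)}m\}$\;
\lIf{$m\notin X$}{$Y\leftarrow Y\cap X$}
\If{$\test(s',Y)\neq\bot$ for some late child $s'$ of $s$}{
$m\leftarrow\max\{\test(s',O)\mid s'\text{ child of }s\}$\;}
}
\leIf{$m\in X$}{return $m$}{return $\bot$}
}
\caption{Test of the property $M(s)\in X$. Maxima are taken for the preference of $\mathrm{j}(s)$.\label{alg:test}}
\end{algorithm}

\begin{rem}
Repeated searches add little time. Store the results of the calls with $X=O$. Each call at a state makes at most one other kind of call at each child, so at most $t+1$ calls are executed at a state of depth $t$.
\end{rem}

\subsection{Proof of Completeness}

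\begin{prop}
\label{prop:complete2}For every choice of early children, $\test(s,X)$ returns $M(s)$ if $M(s)\in X$, and $\bot$ otherwise.
\end{prop}

\begin{proof}
We use induction on the height of $s$. The cases where $X$ is empty, where $s$ is terminal, and where all children are solved are immediate. In the remaining case, $m$ is the best value of an early child and no late child has its value in $Y$.

If $m\in X$, no late child is better than $m$, so $M(s)=m$. If $m\notin X$, then $M(s)$ is either $m$ or the value of a late child better than $m$. In both cases, $M(s)\notin X$.
\end{proof}

\subsection{Proof of the Classification}

Let $s_{0},\ldots,s_{L}$ be a downward path starting at any state, and let $y_{t}=M(s_{t})$. Define
\[
Z_{0}=O,\qquad Z_{t+1}=\{z\in Z_{t}\mid z\succ_{\mathrm{j}(s_{t})}y_{t}\}.
\]
Step $t$ is \emph{stationary} if $Z_{t+1}=Z_{t}$. Step $0$ is never stationary. The path is \emph{cutting} if $Z_{L}=\emptyset$ and, for each $t<L$:
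\begin{itemize}
\item $s_{t+1}$ is a late child of $s_{t}$;
\item step $t$ is stationary, or $s_{t}$ has an early best child.
\end{itemize}

\begin{lem}
\label{lem:cut}Algorithm~\ref{alg:test} reads no terminal state in the subtree of the last state of a cutting path.
\end{lem}

\begin{proof}
We show by induction that every call at $s_{t}$ has $X\subseteq Z_{t}$. This is clear for $t=0$. Consider such a call with $t<L$, and let $m$ be the best value of an early child.

Suppose that $s_{t}$ has an early best child, so that $m=y_{t}$. If $t=0$, then $Y\subseteq Z_{1}$. If $t\geq1$, then $y_{t}\preceq_{\mathrm{j}(s_{t-1})}y_{t-1}$, so $y_{t}\notin Z_{t}$. Hence $m\notin X$, and $Y\subseteq Z_{t+1}$.

Suppose instead that the step is stationary. For $\mathrm{j}(s_{t})$, every element of $X$ is above $y_{t}$, and therefore above $m$. Hence $m\notin X$, and $Y\subseteq X\subseteq Z_{t+1}$.

In both cases, all the elements of $Y$ are better than the value of $s_{t}$. By Proposition~\ref{prop:complete2}, all the late children answer $\bot$. The only resulting call at $s_{t+1}$ is thus made with $Y\subseteq Z_{t+1}$. Finally, every call at $s_{L}$ has $X=\emptyset$ and returns at once.
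\end{proof}

We use this lemma as follows. Choose a uniformly random path from the root, independently of the early children. Suppose that, from each of its states and whatever happened above, the next $L$ moves begin with a cutting path with probability at least $p$. Then the expected cost is at most
\begin{equation}
b^{d}(1-p)^{\lfloor d/L\rfloor},\label{eq:block}
\end{equation}
and the branching factor is at most $b(1-p)^{1/L}\leq b(1-p/L)$.

In the randomized version, at each state, we have the two following estimates:
\begin{itemize}
\item with probability at least $\frac{r}{b}\cdot\frac{b-r}{b}\geq\frac{2}{9}$, a best child is early and the path enters a late child;
\item with probability at least $\frac{1}{b}\cdot\frac{b-r}{b}\geq\frac{1}{2b}$, the path enters a child which is both best and late.
\end{itemize}

\begin{prop}
\label{prop:runs}Consider a profile, finite or not, with no run of length $L$.
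\begin{itemize}
\item If every non-terminal state has a best child among its $r$ early children, the branching factor of Algorithm~\ref{alg:test} is at most $(Lr)^{1/L}b^{1-1/L}$.
\item The branching factor of the randomized version is at most $\left(1-(2/9)^{L}/L\right)b$.
\end{itemize}
\end{prop}

\begin{proof}
On any path, an element of $Z_{L}$ would form a run of length $L$ with $y_{0},\ldots,y_{L-1}$. Thus, $Z_{L}=\emptyset$. In the first case, any $L$ consecutive late moves form a cutting path. We apply (\ref{eq:block}) with $p=(1-r/b)^{L}\geq1-Lr/b$. In the second case, we take $p=(2/9)^{L}$.
\end{proof}

\begin{prop}
\label{prop:pareto}Consider a finite profile in which no outcome dominates another. Let $q=1$ if $n=3$, and $q=(n-2)k$ otherwise. The branching factor of the randomized version is at most
\[
b\left(1-\frac{(2/9)^{k}}{nk\,(2b)^{q}}\right).
\]
\end{prop}

\begin{proof}
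Whether step $t$ is stationary is known once $s_{t}$ is reached. As long as $Z_{t}\neq\emptyset$, we require the following. At a stationary step, the path enters a late best child. At any other step, a best child is early and the path enters a late child.

Suppose that the $n-2$ steps $t,\ldots,t+n-3$ are stationary, with $t\geq1$ (this is an empty condition if $n=2$). Then $y_{t}=\cdots=y_{t+n-2}$. An outcome $z\in Z_{t+n-1}$ would be preferred to $y_{t}$ by the players of $s_{t},\ldots,s_{t+n-2}$. It would also be preferred to $y_{t}$ by the player of $s_{t-1}$, for whom $z$ is above $y_{t-1}$ and $y_{t}$ is at most $y_{t-1}$. These are all the players. Hence $Z_{t+n-1}=\emptyset$: after $n-2$ consecutive stationary steps, the next step empties the set.

There are at most $k$ non-stationary steps, since each removes an outcome. There are therefore at most $(n-2)k$ stationary steps, and at most one if $n=3$. A path meeting our requirements thus becomes cutting within $nk$ moves. The requirements are met with probability at least $(2/9)^{k}(2b)^{-q}$, and we apply (\ref{eq:block}) with $L=nk$.
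\end{proof}

\begin{thm}
\label{thm:class}Every finite profile satisfies exactly one of the following three statements, where $b\geq2$ is arbitrary and $\delta>0$ depends only on the profile.
\begin{enumerate}
\item Some outcome dominates another. Then $K(b,d)=R(b,d)=b^{d}$ for all $d$.
\item No outcome dominates another and $\mu=1$. Then $b-1\leq\kappa(b)\leq\rho(b)<b$. If $n=3$, we have moreover $\rho(b)\leq b-\delta$.
\item $\mu<1$. Then $\kappa(b)=\Theta(b^{\mu})$ and $\rho(b)\leq(1-\delta)b$.
\end{enumerate}
In particular, $\rho(b)<b$ if and only if no outcome dominates another.
\end{thm}

\begin{proof}
Suppose that $z$ dominates $y$. The walk which keeps $(z,y)$ is always open, so $\mu=1$ and the three cases are disjoint. In the game whose outcomes are all $y$, giving the outcome $z$ to any terminal state gives the root the value $z$. The first statement follows from Lemma~\ref{lem:pivotal}.

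The second follows from Theorem~\ref{thm:perfect} and Proposition~\ref{prop:pareto}. The third follows from Theorem~\ref{thm:perfect}, Lemma~\ref{lem:mu} and Proposition~\ref{prop:runs}.
\end{proof}

The criterion extends to payoffs with ties, when any equilibrium is accepted.

\begin{cor}
\label{cor:ties}Let the payoff vectors belong to a finite set $U\subset\mathbb{R}^{n}$. If no vector of $U$ is strictly greater than another in every component, a randomized algorithm always returns the payoff of a subgame-perfect equilibrium, with worst-case branching factor less than $b$. Otherwise, at every depth, there is a game in which any such algorithm reads all the terminal states.
\end{cor}

\begin{proof}
We may assume $|U|\geq2$. In the first case, let each player break its ties in favor of the vector with the smaller sum, and then in any fixed way. If $z$ dominated $y$ in this profile, we would have $z\geq y$ componentwise and $z\neq y$, so $z$ would have the larger sum. Some player has the same payoff in $z$ and $y$, and prefers $y$, a contradiction. Theorem~\ref{thm:class} applies, and the $\maxn$ value is the payoff of a subgame-perfect equilibrium.

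In the second case, the games used for the first statement of Theorem~\ref{thm:class} each have a unique subgame-perfect equilibrium payoff, so the same argument applies.
\end{proof}

\begin{rem}
The gains proved for the randomized version are small, and we do not claim that they are optimal. We do not determine the best $\delta$ in the third case, nor the order of $b-\rho(b)$ in the second case when $n\geq4$.
\end{rem}

\section{Two Usual Classes of Games\label{sec:classes}}

\subsection{Games with One Winner}

We consider games which end with the win of exactly one player, or with a draw. A win may carry a real \emph{margin}, such as a measure of its speed, so the set of outcomes may be infinite. Each player has at least one winning outcome. It prefers its own wins to the draw, and the draw to the wins of the others. A tie-breaking rule completes these preferences into strict orders.

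\begin{defn}
For player $i$, the \emph{delay} of a win of player $w\neq i$ is the integer $a\in\{1,\ldots,n-1\}$ such that $w=i+a$.
\begin{itemize}
\item Under the \emph{last-winner rule}, a player prefers, among its losses, those of larger delay and then those of smaller margin. Among its wins, it prefers a larger margin.
\item The \emph{next-winner rule} is the same, except that a smaller delay is preferred.
\item Under the \emph{alternating rule}, a total order on the outcomes is fixed. The odd-numbered players among $1,\ldots,n$ rank their losses in this order, and the even-numbered players in the reverse order. Each player ranks its own wins arbitrarily.
\end{itemize}
\end{defn}

We use the following consequence of the definition of a run: for $t\geq1$, the outcome $z$ is preferred to $y_{t}$ both by the player of step $t$ and by the player of step $t-1$.

\begin{lem}
\label{lem:last}Under the last-winner rule, there is no run of length $n$.
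\end{lem}

\begin{proof}
Suppose that $z,y_{0},\ldots,y_{n-1}$ is such a run. Rotate the numbering so that step $t$ belongs to player $t$. Let $t\geq1$, so that players $t-1$ and $t$ both prefer $z$ to $y_{t}$.

The outcome $y_{t}$ is not the draw, since $z$ would then be a win for both players. Nor is it a win of one of them: $z$ would be a win of the same player with a larger margin, and the other player would prefer $y_{t}$.

Thus, $y_{1}$ is a win of a player $w$ with $1<w\leq n-1$. If $y_{t}$ is a win of a player $w$ with $t<w\leq n-1$, then $y_{t+1}\preceq_{t}y_{t}$ is a win of a player $w'$ with $t<w'\leq w$. By the previous paragraph, $w'\neq t+1$. By induction, the winner of $y_{n-1}$ has a number $w$ with $n-1<w\leq n-1$, which is impossible.
\end{proof}

\begin{lem}
\label{lem:alt}If there is no draw and $n\geq4$, there is no run of length $5$ under the alternating rule.
\end{lem}

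\begin{proof}
Consider two consecutive players of a run, neither of whom wins in $z$. They both prefer $z$ to some $y_{t}$, so $z$ and $y_{t}$ are losses for both. They must then have the same parity, which is possible only for the pair $(n,1)$. Hence, at most three pairs of consecutive players can occur in the run: this pair, and the two pairs containing the winner of $z$. Since $n\geq4$, a run of length $5$ contains four distinct pairs.
\end{proof}

\begin{thm}
\label{thm:winner}For games with one winner or a draw, with arbitrary margins:
\begin{enumerate}
\item Every tie-breaking rule has $\mu\geq1-1/n$. The last-winner rule has $\mu=1-1/n$, hence $\kappa(b)=\Theta(b^{1-1/n})$, and it has $\rho(b)\leq\left(1-(2/9)^{n}/n\right)b$.
\item If $n\geq3$, the next-winner rule has $\mu=1$, hence $\kappa(b)\geq b-1$.
\end{enumerate}
For games with one winner and no draw, and for every $n\geq4$, the alternating rule has $\kappa(b)\leq2b^{4/5}$ and $\rho(b)\leq(1-10^{-4})b$.
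\end{thm}

\begin{proof}
Let $z$ be the draw and $y$ a win of player $1$. The walk which keeps $(z,y)$ is open for the $n-1$ other players, so $\mu\geq1-1/n$ for every rule.

For the next-winner rule, let $y_{i}$ be a win of player $i+1$. As $n\geq3$, we have $z\succ_{i}y_{i}\succ_{i}y_{i+1}$. The vertices $(i,z,y_{i})$ thus form an open cycle.

The other assertions follow from Lemmas~\ref{lem:last} and~\ref{lem:alt}, by Lemma~\ref{lem:mu}, Theorem~\ref{thm:perfect} and Proposition~\ref{prop:runs}.
\end{proof}

\subsection{Constant-Sum Score Games}

We now take $n\geq3$. The outcomes are all the vectors of non-negative integer scores whose sum is $m$. Each player prefers a larger score for itself and breaks ties in any fixed way. No outcome dominates another, since the sum is constant.

\begin{prop}
\label{prop:scores}If $m\geq2n$, then $K(b,d)\geq(b-b^{3-n})^{d}$.
\end{prop}

\begin{proof}
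Let $y^{i}$ give the score $0$ to player $i$, the score $1$ to players $i+1,\ldots,i+n-2$, and the remainder to player $i-1$. Let $z$ give at least $2$ to every player.

We assign values downwards, starting with $y^{n}$ at the root. Consider a non-terminal state of player $i$ with assigned value $y$. If $y$ gives $i$ the score $1$, the first child receives $y$ and the other children receive $y^{i}$. Otherwise, the whole subtree receives $y$. The assigned values are the $\maxn$ values of the resulting game.

Consider a path from the root which never enters a first child $n-2$ times in a row. At each of its non-terminal states, of player $i$, the value is $y^{i-a}$ for some $1\leq a\leq n-2$. Thus, the player has score $1$ there, and at most $1$ in every child. If the terminal state of the path is given the outcome $z$, this outcome reaches the root. The state is therefore pivotal.

On a uniformly random path, the moves enter a first child independently, with probability $1/b$. For each of at most $d$ windows of $n-2$ moves, the event that they do not all enter a first child is decreasing and has probability $1-b^{2-n}$. By Harris's inequality~\cite{harris}, an intersection of decreasing events of independent Bernoulli variables has probability at least the product of their probabilities. At least $b^{d}(1-b^{2-n})^{d}$ terminal states are thus pivotal.
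\end{proof}

If the scores become finer as the depth grows, even this small gain disappears.

\begin{prop}
\label{prop:all}If $m\geq n(d+1)(d+3)$, there is a game of depth $d$ in which every terminal state is pivotal.
\end{prop}

\begin{proof}
For a height $h\in\{0,\ldots,d\}$, let $i_{h}=d-h+1$ and $c_{h}=2h+2$. Thus, $i_{h}$ is the player at height $h\geq1$. Let $e_{1},\ldots,e_{n}$ be the unit vectors. For a sign $\sigma$ and for $0\leq g\leq h$, define
\begin{align*}
\Delta_{h}^{\sigma} & =\sigma c_{h}\,e_{i_{h}-1}-e_{i_{h}}+(1-\sigma c_{h})\,e_{i_{h}+1},\\
D_{h,g}^{\sigma} & =\Delta_{h}^{\sigma}+\Delta_{h-1}^{+}+\cdots+\Delta_{g}^{+}.
\end{align*}
The three indices in $\Delta_{h}^{\sigma}$ are distinct, since $n\geq3$, and its components have sum zero.

We first show that component $i_{h}-1$ of $D_{h,g}^{+}$ is at least $2$, and that the same component of $D_{h,g}^{-}$ is at most $-2$. This component is a non-empty partial sum of the sequence
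\[
\sigma c_{h},\quad1-c_{h-n+2},\quad-1,\quad c_{h-n},\quad1-c_{h-2n+2},\quad-1,\quad c_{h-2n},\quad\ldots
\]
For $\sigma=+$, group the terms in triples $(c_{a},1-c_{a-n+2},-1)$. The partial sums of a triple are $c_{a}$, $2n-3$ and $2n-4$, all at least $2$. For $\sigma=-$, the first term is at most $-2$. The following terms form triples $(1-c_{a},-1,c_{a-2})$, whose partial sums $1-c_{a}$, $-c_{a}$ and $-4$ are negative.

We now define a tree $T_{h}(y,\sigma)$ of height $h$. For $h=0$, it is a terminal state with outcome $y$. For $h\geq1$, its root has one subtree $T_{h-1}(y,-)$ and $b-1$ subtrees $T_{h-1}(y+\Delta_{h}^{\sigma},+)$. By induction its value is $y$, since $y+\Delta_{h}^{\sigma}$ gives player $i_{h}$ one point less than $y$.

We show by induction that each terminal state of $T_{h}(y,\sigma)$ can be changed so that the value becomes $y+D_{h,g}^{\sigma}$ for some $g$. For $h=0$, add $\Delta_{0}^{\sigma}$ to the outcome. Let $h\geq1$, let $a$ be the score of player $i_{h}$ in $y$, and note that $i_{h}=i_{h-1}-1$.
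\begin{itemize}
\item If the state is in the first subtree, its change lowers the score of $i_{h}$ in that subtree to at most $a-2$. The other subtrees give $a-1$. The root thus takes the value $y+\Delta_{h}^{\sigma}=y+D_{h,h}^{\sigma}$.
\item If the state is in another subtree, its change raises the score of $i_{h}$ in that subtree from $a-1$ to at least $a+1$. The root thus takes the value $y+\Delta_{h}^{\sigma}+D_{h-1,g}^{+}=y+D_{h,g}^{\sigma}$.
\end{itemize}
Since $D_{d,g}^{+}\neq0$, every terminal state of $T_{d}(y,+)$ is pivotal. No tie between distinct outcomes had to be broken.

Each vector used above is obtained from $y$ by adding at most one vector $\Delta_{h}^{\sigma}$ per height. Each component therefore moves by at most $\sum_{h=0}^{d}(2h+3)=(d+1)(d+3)$. It suffices to choose $y$ of sum $m$ with all its components at least this number.
\end{proof}

\begin{thm}
\label{thm:scores}Let $n\geq3$ and $b\geq2$, and let ties be broken by any fixed rule.
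\begin{enumerate}
\item For non-negative integer scores with a fixed sum $m\geq2n$, we have $\rho(b)<b$ and
\[
b-b^{3-n}\leq\kappa(b)\leq b-\delta\,b^{3-n},
\]
where $\delta>0$ depends only on $n$ and $m$.
\item For non-negative real scores with a fixed positive sum, $K(b,d)=b^{d}$ for all $d$. Thus, at every depth, there is a game in which every complete algorithm reads all the terminal states, whatever its move ordering.
\end{enumerate}
\end{thm}

\begin{proof}
The first statement follows from Proposition~\ref{prop:scores} and Theorems~\ref{thm:perfect} and~\ref{thm:class}. The second follows from Proposition~\ref{prop:all}, after rescaling, and Lemma~\ref{lem:pivotal}.
\end{proof}

\begin{rem}
The second statement concerns the exact value. Fix $\varepsilon>0$ and round the scores down to multiples of $\varepsilon$. There are then finitely many vectors. None is strictly greater than another in every component, since the original scores would be as well. Corollary~\ref{cor:ties} therefore gives, with branching factor less than $b$, the rounded payoff of a strategy profile which is an $\varepsilon$-equilibrium in every subgame.
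\end{rem}

\end{document}
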